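\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\F}{\bar{F}}
\newcommand{\dd}{\,\mathrm{d}}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\begin{document}

\title{Sharp Limits on Price Uniqueness in Aggregated Linear Demand Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much of the unimodality theory of Leonardos and Melolidakis for linear stochastic demand survives when the demand level is a sum of $n$ independent, non-negative and continuously distributed components. Suppose that each component has \emph{decreasing mean residual demand} (DMRD), a property which is not preserved by convolution. We prove that the mean residual demand $\m$ of the sum satisfies $\m'(p)\le\min\{n-1,\,p/\m(p)\}$ almost everywhere, and that neither bound can be improved by a constant factor for any $n\ge2$. Consequently, a seller with zero marginal cost has a unique optimal price for every $n$, and the price elasticity of expected demand increases until it reaches $1$. We then construct examples that mark the limits of this result. Two identically distributed DMRD components can make the elasticity fall through any prescribed level above $1$, and can create multiple Cournot equilibria for any number $N\ge2$ of firms. With three such components and a suitable positive marginal cost, the set of optimal prices can be an affine copy of any non-empty compact set. Finally, uniqueness at zero cost can fail once a single component is only assumed to have \emph{decreasing generalized mean residual demand} (DGMRD).
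\end{abstract}

\section{Introduction}

\subsection{Problem Formulation and Motivation}
A seller who posts a price $p$ in a linear market with random demand level $\alpha$ sells $(\alpha-p)_+$ units and earns the expected revenue
\begin{equation}\label{revenue}
R(p)=p\,\ex(\alpha-p)_+ .
\end{equation}
Leonardos and Melolidakis \cite{LM} identify the critical points of $R$ with the fixed points of the \emph{mean residual demand} (MRD) function $\m(p)=\ex(\alpha-p\mid\alpha>p)$, and the price elasticity of expected demand with $\varepsilon(p)=p/\m(p)$. They call $\alpha$ DGMRD if $\m(p)/p$ is non-increasing and DMRD if $\m(p)$ itself is non-increasing. Their main result gives a unique optimal price when $\alpha$ is strictly DGMRD and has a finite second moment.

In many applications, the seller's information concerns the separate sources of demand, and the demand level is their sum,
\begin{equation}\label{sum}
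\alpha=X_1+\dots+X_n,\qquad X_1,\dots,X_n \text{ independent.}
\end{equation}
This is why convolutions appear among the operations examined in \cite[Section 4]{LM}. The finding there is negative: a numerical example shows that the DGMRD class is not closed under convolution. However, that example has an infinite second moment, so it lies outside the scope of the uniqueness theorem. Moreover, an elasticity that fails to be monotone may still cross the level $1$ only once. Hence, the example leaves open whether aggregation actually harms the seller's problem, and if so, for which components and at which prices. The same difficulty arises in \cite[Section 4.1.1]{KLM}, where uniqueness in the aggregated market is imposed as an extra assumption.

\subsection{Model and Results}
By a \emph{demand} we mean a non-negative random variable $X$ with a continuous distribution function $F_X$ and a finite mean. We write $\F_X=1-F_X$ and $H_X=\sup\{p:\F_X(p)>0\}\le+\infty$. The MRD function is defined on the whole real line by
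\[
\m_X(p)=\frac{\ex(X-p)_+}{\F_X(p)}\quad\text{for } p<H_X,\qquad \m_X(p)=0\quad\text{for } p\ge H_X .
\]
Thus $\m_X(p)=\ex X-p$ for $p\le 0$, and $X$ is DMRD if and only if $\m_X$ is non-increasing on $\mathbb R$. If $X$ has a density $f_X$, its hazard rate is $\h_X=f_X/\F_X$. Symbols without a subscript refer to the sum $\alpha$ in \eqref{sum}, and we set $\mu_i=\ex X_i$ and $\mu=\ex\alpha$. A seller with marginal cost $c\ge0$ maximizes $R_c(p)=(p-c)\,\ex(\alpha-p)_+$, so that \eqref{revenue} is the case $c=0$.

Our positive results rest on one inequality, Theorem~\ref{thm:hazard}. If the $X_i$ are independent DMRD demands, then for almost every $p<H$ and all $q\in[p,H)$,
\begin{equation}\label{main}
\h(p)\,\m(q)\le\sum_{i=1}^n\min\left\{1,\frac{\mu_i}{\m(q)}\right\}.
\end{equation}
Taking $q=p\ge 0$ gives both $\m'(p)\le n-1$ and $\m'(p)\le\varepsilon(p)$. The second bound does not depend on $n$. In Theorem~\ref{thm:main}, we deduce that the optimal price at zero cost is unique for every $n$, and that the elasticity is strictly increasing up to that price. For $n=2$, the optimal price is unique for every cost $0\le c<H$.

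The rest of the paper shows how far these statements can be pushed.
\begin{enumerate}
\item \emph{The constants are optimal.} For every $n\ge2$, identically distributed DMRD components come arbitrarily close to equality in both bounds on $\m'$, cf.\ Theorem~\ref{thm:sharp}-(i).
\item \emph{Unit elasticity is the exact threshold.} The equation $\varepsilon(p)=\varepsilon_0>0$ has a unique solution for all sums of independent DMRD demands if and only if $\varepsilon_0\le1$, cf.\ Theorem~\ref{thm:sharp}-(ii). As a result, uniqueness does not extend from monopoly to any Cournot oligopoly, cf.\ Corollary~\ref{cor:cournot}.
\item \emph{With arbitrary costs, two components is the exact limit.} For $n\ge3$ DMRD components and a suitable $c>0$, the set of optimal prices can be an affine copy of any non-empty compact set, such as an interval or a Cantor set, cf.\ Theorem~\ref{thm:cost}.
\item \emph{DMRD cannot be relaxed to DGMRD.} To every demand with a finite second moment, one can add an independent, strictly DGMRD demand with all moments finite so that the sum has at least two optimal prices at zero cost, cf.\ Theorem~\ref{thm:dgmrd}.
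\end{enumerate}
The components in (i)--(iii) are mixtures of a low and a high scenario over disjoint intervals. Beliefs of this form are a principal motivation for the MRD-based classes in \cite{LM}.

\subsection{Related Literature}
In reliability theory, DMRD is known as the decreasing mean residual life property; see \cite{HW,SS} for background. The smaller class of distributions with increasing failure rate (IFR) is closed under convolution \cite{BMP}, whereas the DMRD class is not \cite{Bo}. The sum of a DMRD variable and an independent IFR variable is DMRD, see \cite{KK} and \cite[Section 2.A]{SS}. Together with \cite{LM}, this yields a unique optimal price for a sum of DMRD demands of which all but one are IFR. To our knowledge, this is the best previous result for such sums. It allows at most one component to have a gap in its support. For arbitrary DMRD components, the closure of the new better than used in expectation class under convolution \cite{BP} gives $\m(p)\le\mu$ for $p\ge0$. This confines the optimal prices to $[\mu/2,\mu]$ but does not limit their number. We are not aware of an earlier upper bound on the slope of $\m$ for such sums.

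The increasing generalized failure rate (IGFR) condition of \cite{LP}, which asks that $p\,\h(p)$ be non-decreasing, implies DGMRD. Banciu and Mirchandani \cite{BM} show that it is preserved neither by shifts nor by convolutions, and \cite{LM} carry their examples over to the DGMRD class. Theorem~\ref{thm:dgmrd} builds on the idea behind these examples, namely that a shifted Pareto tail has decreasing elasticity. The Cournot model that we use is that of Lagerl\"of \cite{La}. Its symmetric pure equilibrium is unique when $\alpha$ itself is DMRD \cite[Theorem 3.2]{LM20}.

\section{Unimodality of the Seller's Revenue: Sums of DMRD Demands}\label{sec:positive}
In this section, we prove \eqref{main} and derive its consequences for pricing. We start with some standard facts.

\begin{lemma}\label{lem:basic}
Let $X$ be a demand.
\begin{enumerate}
\item For $p<H_X$, we have $\ex X\le p+\m_X(p)$, with strict inequality if $F_X(p)>0$.
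\item If $X$ has a density, then $\m_X$ is locally absolutely continuous on $(-\infty,H_X)$ and $\m_X'=\h_X\m_X-1$ almost everywhere on this interval.
\item If $X$ is DMRD, then it has a density, and $f_X\m_X\le\F_X$ almost everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $p+\m_X(p)=\ex(X\mid X>p)$, and part (ii) from differentiating $\m_X(p)=\int_p^\infty\F_X(t)\dd t/\F_X(p)$. For part (iii), $\m_X(p)$ is non-increasing and $p+\m_X(p)$ is non-decreasing, so $\m_X$ is Lipschitz on $(-\infty,H_X)$. It is also positive there. Hence, $\F_X(p)=\ex(X-p)_+/\m_X(p)$ is locally Lipschitz on this interval. Since there is no atom at $H_X$, a density exists, and the inequality follows from part (ii).
\end{proof}

We will prove \eqref{main} by adding one component $X$ at a time to a partial sum $Y$. The induction hypothesis bounds the density of $Y$ at $y$ well enough if $\m_Y$ is large somewhere to the right of $y$. The next lemma charges what remains to $X$. It makes no shape assumption on $Y$.

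\begin{lemma}\label{lem:key}
Let $X$ and $Y$ be independent demands, where $X$ is DMRD with mean $a$ and $Y$ has a density. For $y<H_Y$, let $r(y)=\min\{1,\sup_{t\ge y}\m_Y(t)\}$. If $p\le q$ and $\m_{X+Y}(q)\ge1$, then
\[
\int_{-\infty}^{H_Y}\bigl(1-r(y)^2\bigr)f_X(p-y)f_Y(y)\dd y\le\min\{1,a\}\,\F_{X+Y}(p).
\]
\end{lemma}
\begin{proof}
Let $Z=p-Y$ and $X'=X-(q-p)$, so that $X+Y-p=X-Z$ and $X+Y-q=X'-Z$. Let $k$ and $K$ be the density and the distribution function of $Z$. Then $K(x)>0$ exactly when $x>x_0:=p-H_Y$, where $x_0=-\infty$ is allowed. For $x>x_0$, define
\[
s(x)=r(p-x),\qquad u(x)=\m_X(x+q-p),\qquad A_x=\bigl\{Z<\min\{x,X'\}\bigr\}.
\]
The function $u$ is the MRD function of $X'$. It is non-increasing and satisfies $u\le\m_X$.

Since $\m_{X+Y}(q)>0$, we have $P(Z<X')>0$, and so $P(X'>x_1)>0$ for some $x_1>x_0$. Therefore
\[
B(x):=P(A_x)=\int_{x_0}^xP(X'>z)\,k(z)\dd z>0\qquad\text{for all }x>x_0 .
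\]
We may thus define
\begin{align*}
M(x)&=\ex(X'-Z\mid A_x)=\frac1{B(x)}\int_{x_0}^xu(z)P(X'>z)\,k(z)\dd z,\\
\rho(x)&=P(X'>x\mid A_x)=\frac{P(X'>x)K(x)}{B(x)}\in[0,1].
\end{align*}

\emph{Step 1: properties of $M$.} The value $M(x)$ is an average of $u$ over $(x_0,x)$, so $M\ge u$. The function $M$ is locally absolutely continuous, and differentiation gives
\begin{equation}\label{Mprime}
KM'=-\rho\,(M-u)\,k\le0\quad\text{almost everywhere.}
\end{equation}
As $x\to+\infty$, $M(x)$ tends to $\m_{X+Y}(q)\ge1$. Hence,
\begin{equation}\label{Mlower}
M\ge\max\{1,u\}.
\end{equation}
Next, we claim that
\begin{equation}\label{Mupper}
M(x)\le s(x)+\rho(x)u(x)\qquad\text{whenever } s(x)<1.
\end{equation}
Put $W=\min\{x,X'\}$, so that $A_x=\{Z<W\}$ and $X'-Z=(W-Z)+(X'-x)_+$. If $s(x)<1$, then every $w\in(x_0,x]$ satisfies $\ex(w-Z\mid Z<w)=\m_Y(p-w)\le s(x)$. Since $W$ and $Z$ are independent, it follows that $\ex(W-Z\mid A_x)\le s(x)$. Moreover, $\ex((X'-x)_+\mid A_x)=u(x)P(X'>x)K(x)/B(x)=\rho(x)u(x)$. This proves \eqref{Mupper}.

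\emph{Step 2: a differential inequality.} Consider the functions
\[
V_1=\frac1M,\qquad V_2=\frac{(1+a-M)_+^2}{a}.
\]
Both are non-negative, non-decreasing and locally absolutely continuous. By \eqref{Mlower}, $V_1\le1$ and $V_2\le a$. Let $x>\max\{0,x_0\}$ satisfy $s(x)<1$. By \eqref{Mlower} and \eqref{Mupper}, at such a point
\begin{equation}\label{range}
0\le M-1<\rho u\le u\le a,
\end{equation}
and in particular $u>0$. We show that, at almost every such point,
\begin{equation}\label{diffineq}
Vk+V'K\ge\frac{1-s^2}{u}\,k\qquad\text{for } V=V_1 \text{ and for } V=V_2 .
\end{equation}

For $V_1$, inequalities \eqref{Mlower} and \eqref{Mupper} give $s\ge M(1-\rho u/M)\ge1-\rho u/M\ge0$. Hence, $(1-s^2)/u\le2\rho/M-\rho^2u/M^2$. Using \eqref{Mprime}, we obtain
\[
V_1k+V_1'K-\frac{1-s^2}{u}k\ge\left(\frac1M+\frac{\rho(M-u)}{M^2}-\frac{2\rho}M+\frac{\rho^2u}{M^2}\right)k=\frac{(1-\rho)(M-\rho u)}{M^2}\,k\ge0 .
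\]

For $V_2$, put $v=1-(M-1)/u$ and $\bar v=1-(M-1)/a$. By \eqref{range}, $0<v\le\bar v$. Also, $1-uv=M-u\ge0$. By \eqref{Mupper},
\[
s\ge1+(M-1)-\rho u\ge1+\rho(M-1)-\rho u=1-\rho uv\ge0,
\]
so that $(1-s^2)/u\le2\rho v-\rho^2uv^2$. On the other hand, $V_2=a\bar v^2\ge uv^2$, and \eqref{Mprime} gives $V_2'K=2\bar v\rho(1-uv)k\ge2v\rho(1-uv)k$. Therefore,
\[
V_2k+V_2'K-\frac{1-s^2}{u}k\ge\bigl(uv^2+2\rho v(1-uv)-2\rho v+\rho^2uv^2\bigr)k=uv^2(1-\rho)^2k\ge0 .
\]

\emph{Step 3: integration.} Let $C(x)=\int_{x_0}^x\F_X(z)k(z)\dd z$. Then $C\ge\F_XK$ and $C(+\infty)=P(Z<X)=\F_{X+Y}(p)$. For $V\in\{V_1,V_2\}$, almost everywhere on $(x_0,+\infty)$,
\[
(VC)'=V\F_Xk+V'C\ge\F_X\,(Vk+V'K)\ge(1-s^2)f_Xk .
\]
The last inequality is trivial where $x<0$ or $s(x)=1$, since its right-hand side vanishes. Elsewhere, it follows from \eqref{diffineq} and $f_Xu\le f_X\m_X\le\F_X$. Integrating, we get $\int_{x_0}^\infty(1-s^2)f_Xk\dd x\le(\sup V)\,\F_{X+Y}(p)$. The two choices of $V$ and the substitution $y=p-x$ conclude the proof.
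\end{proof}

\begin{theorem}\label{thm:hazard}
Let $\alpha$ be the sum of $n\ge1$ independent DMRD demands with means $\mu_1,\dots,\mu_n$. Then $\alpha$ has a density, and for almost every $p<H$, inequality \eqref{main} holds for all $q\in[p,H)$.
\end{theorem}
\begin{proof}
A density exists by Lemma~\ref{lem:basic}. We use induction on $n$. Let $n=1$. For $p<0$, we have $\h(p)=0$. For almost every $p\ge0$ and all $q\in[p,H)$, we have $\h(p)\m(q)\le\h(p)\m(p)\le1$ and $\m(q)\le\mu_1$, as required.

Let $n\ge2$, $X=X_n$ and $Y=X_1+\dots+X_{n-1}$, and use the density $f(p)=\int f_X(p-y)f_Y(y)\dd y$ for $\alpha$. Fix $p\le q<H$. Both sides of \eqref{main} are invariant under a change of scale, so we may assume that $\m(q)=1$. The function $\Phi(t)=t^{-2}\sum_{i<n}\min\{t,\mu_i\}$ is continuous and decreasing for $t>0$. By the induction hypothesis, for almost every $y<H_Y$, we have $\h_Y(y)\le\Phi(\m_Y(t))$ for all $t\in[y,H_Y)$. With $r$ as in Lemma~\ref{lem:key}, this implies $\h_Y(y)\le\Phi(r(y))$, and hence
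\[
r(y)^2f_Y(y)\le\F_Y(y)\sum_{i<n}\min\{r(y),\mu_i\}\le\F_Y(y)\sum_{i<n}\min\{1,\mu_i\}.
\]
Multiplying by $f_X(p-y)$ and integrating, we find
\[
\int_{-\infty}^{H_Y}r(y)^2f_X(p-y)f_Y(y)\dd y\le\F(p)\sum_{i<n}\min\{1,\mu_i\}.
\]
Adding the inequality of Lemma~\ref{lem:key} gives $f(p)\le\F(p)\sum_{i\le n}\min\{1,\mu_i\}$, which is \eqref{main}.
\end{proof}

We can now return to the seller's problem. Recall from \cite{LM} that $\frac{\mathrm d}{\mathrm dp}\ex(\alpha-p)_+=-\F(p)$, so that
\begin{equation}\label{foc}
R_c'(p)=\F(p)\bigl(\m(p)-p+c\bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\alpha$ be the sum of $n\ge1$ independent DMRD demands.
\begin{enumerate}
\item For almost every $p\in(0,H)$, we have $\m'(p)\le\min\{n-1,\,p/\m(p)\}$. The function $\m(p)^2-p^2$ is strictly decreasing on $[0,H)$, and so is $\m(p)-(n-1)p$ if $n\ge2$.
\item The function $\m$ has a unique fixed point $p^*$. The revenue $R$ is strictly increasing on $[0,p^*]$ and strictly decreasing on $[p^*,H)$. In particular, $p^*$ is the unique optimal price at zero cost.
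\item The elasticity $\varepsilon$ increases strictly from $0$ to $1$ on $[0,p^*]$ and exceeds $1$ on $(p^*,H)$.
\item If $n\le2$ and $0\le c<H$, then $R_c$ has a unique maximizer, which is the only solution of $\m(p)=p-c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Setting $q=p$ in \eqref{main} and using $\m'=\h\m-1$, we obtain
\begin{equation}\label{slopes}
\m'\le n-1\qquad\text{and}\qquad\m\,\m'\le\mu-\m\qquad\text{almost everywhere on }(0,H).
\end{equation}
Where $F(p)>0$, Lemma~\ref{lem:basic} gives $\mu-\m(p)<p$. In the interior of the interval on which $F$ vanishes, $\m'=-1$. Thus $\m(p)\m'(p)<p$ almost everywhere on $(0,H)$, and $\m(p)^2-p^2$ is strictly decreasing. Now let $n\ge2$, and suppose that the non-increasing function $\m(p)-(n-1)p$ is constant on an interval. On that interval, $\h\m=n$ almost everywhere and $\m$ is strictly increasing. This contradicts the inequality $\h(p)\m(q)\le n$ for $q>p$. Part (i) follows.

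By \eqref{slopes}, $\m'<0$ almost everywhere on the set where $\m>\mu$. Since $\m(0)=\mu$, we recover the known bound $\m\le\mu$ on $[0,H)$. If $H$ is finite, we also have $\m(p)\le H-p$. In either case, for $0\le c<H$, the continuous function $\m(p)-p+c$ is positive at $p=c$ and negative for $p$ close to $H$. By part (i), it has exactly one zero if $c=0$ or if $n\le2$. In view of \eqref{foc}, this proves parts (ii) and (iv).

Finally, for almost every $p\in(0,p^*)$, we have $\m'(p)<p/\m(p)<\m(p)/p$. Hence, $\m(p)/p$ is strictly decreasing on $(0,p^*]$. Since $\m(p)<p$ for $p>p^*$, part (iii) follows.
\end{proof}

\section{Sharpness: Mixtures over Disjoint Intervals}\label{sec:sharp}
We now show that Theorem~\ref{thm:main} cannot be improved in its constants, in the range of elasticities, or in the number of components allowed in part (iv). Throughout this section, the components are independent and identically distributed (i.i.d.).

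\subsection{The Growth of the MRD Function and the Elasticity Threshold}

\begin{example}[Two-scenario demand]\label{ex:two}
Let $\delta>0$ and $0\le\eta<1$, and let $\xi,\xi'$ be independent standard exponential variables. Define
\[
X^\eta=\begin{cases}\xi,&\text{if }\xi\le\delta\quad\text{(low scenario)},\\1+\delta+\eta(\xi'-1),&\text{if }\xi>\delta\quad\text{(high scenario)}.\end{cases}
\]
For $\eta>0$, the distribution of $X^\eta$ is continuous. Its MRD function equals $1$ on $[0,\delta]$, $1+\delta-x$ on $[\delta,1+\delta-\eta]$, and $\eta$ thereafter. Hence, $X^\eta$ is a DMRD demand with mean $1$. The case $\eta=0$, in which there is an atom, serves only as a limit.

Let $\alpha^\eta$ be the sum of $n\ge2$ independent copies of $X^\eta$, let $\m^\eta$ be its MRD function, and put $b=n-1+n\delta$. The variable $\alpha^0$ has a single atom, of mass $e^{-n\delta}$, at $b+1$. Outcomes with exactly one low component contribute the density $ne^{-n\delta}e^{b-t}$ at $t\in(b-\delta,b)$. All other outcomes satisfy $\alpha^0\le b-1$. Thus, for $0\le s<\min\{\delta,1\}$,
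\[
P(\alpha^0>b-s)=e^{-n\delta}\bigl(1+n(e^s-1)\bigr),\qquad\ex(\alpha^0-b+s)_+=e^{-n\delta}\bigl(1+s+n(e^s-1-s)\bigr),
\]
and consequently
\begin{equation}\label{example}
\m^0(b-s)=1-\frac{(n-1)s}{1+n(e^s-1)}=1-(n-1)s+O(s^2).
\end{equation}
Since $\alpha^\eta\to\alpha^0$ in $L^1$ as $\eta\to0$, we have $\m^\eta(p)\to\m^0(p)$ for every $p<b+1$.
\end{example}

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item For every $n\ge2$ and $0<\kappa<1$, there is a sum of $n$ i.i.d.\ DMRD demands for which neither $\m(p)-\kappa(n-1)p$ nor $\m(p)^2-\kappa p^2$ is non-increasing on $[0,H)$. In particular, the right-hand side of \eqref{main} cannot be multiplied by $\kappa$.
\item For every $\varepsilon_0>1$, there is a sum of two i.i.d.\ DMRD demands and there are prices $0<p_1<p_2$ such that $\varepsilon(p_1)>\varepsilon_0>\varepsilon(p_2)$. This sum is not DGMRD, and the equation $\varepsilon(p)=\varepsilon_0$ has at least three solutions.
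\end{enumerate}
\end{theorem}
\begin{proof}
For part (i), choose $\delta$ in Example~\ref{ex:two} so small that $\kappa b<n-1$. By \eqref{example}, both $\m^0(p)-\kappa(n-1)p$ and $\m^0(p)^2-\kappa p^2$ have a positive left derivative at $b$. Hence, both are strictly smaller at $b-s$ than at $b$ for some small $s>0$. These two strict inequalities persist for $\m^\eta$ when $\eta>0$ is small. If \eqref{main} held with the factor $\kappa$, we would have $\m'\le\kappa n-1<\kappa(n-1)$, a contradiction.

For part (ii), take $n=2$, so that $b=1+2\delta$. By \eqref{example},
\[
\frac{b}{\m^0(b)}=b,\qquad\frac{b-s}{\m^0(b-s)}=b+(b-1)s+O(s^2).
\]
Start with the value of $\delta$ for which $b=\varepsilon_0$, and fix $0<s<\min\{\delta,1\}$ such that the second ratio exceeds $\varepsilon_0$. Then decrease $\delta$ slightly. The first ratio drops below $\varepsilon_0$, while by continuity the second stays above it. For small $\eta>0$, the sum $\alpha^\eta$ satisfies the claimed inequalities with $p_1=b-s$ and $p_2=b$. Its elasticity is continuous, vanishes at $0$ and tends to $+\infty$, because $\m\le\mu=2$. So it equals $\varepsilon_0$ somewhere in each of $(0,p_1)$, $(p_1,p_2)$ and $(p_2,+\infty)$.
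\end{proof}

Elasticities above $1$ are precisely the ones that matter under quantity competition. In the Cournot model of \cite{La,LM20} with zero cost, $N$ firms choose outputs $x_1,\dots,x_N\ge0$, and firm $j$ earns $x_j\,\ex(\alpha-x_1-\dots-x_N)_+$. The case $N=1$ is the problem \eqref{revenue}.

\begin{corollary}\label{cor:cournot}
For every $N\ge2$, there is a sum $\alpha$ of two i.i.d.\ DMRD demands for which the Cournot game with $N$ firms and zero cost has at least three symmetric pure Nash equilibria, all with positive payoffs.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:sharp}-(ii) with $\varepsilon_0=N$, and let $Q$ be any solution of $\varepsilon(Q)=N$, i.e., of $\m(Q)=Q/N$. Suppose that each rival of firm $j$ produces $Q/N$, and put $c=(N-1)Q/N$. The payoff of firm $j$ is then $R_c(x_j+c)$. Since $\m(Q)=Q-c$, Theorem~\ref{thm:main}-(iv) shows that $x_j=Q/N$ is its unique best response. Each of the three solutions $Q$ therefore gives an equilibrium.
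\end{proof}

\subsection{Positive Marginal Cost}
For two DMRD components, the optimal price is unique at every cost $0\le c<H$. With one more component, the set of optimal prices can take any shape.

\begin{theorem}\label{thm:cost}
Let $n\ge3$ and let $S\subset\mathbb R$ be non-empty and compact. There are $n$ i.i.d.\ DMRD demands and a cost $c\in(0,\mu)$ such that the set of maximizers of $R_c$ is the image of $S$ under a strictly increasing affine map. The ratio $c/\mu$ can be taken arbitrarily close to $1-2/n$.
\end{theorem}
\begin{proof}
We first make the profit constant on an interval, using a deterministic high scenario. We then spread out the high scenario and adjust the low one. Since normalization does not affect the maximizers, we work with finite measures, and we identify a density with its measure.

\emph{Step 1: a flat profit function.} Fix $0<\delta\le1/20$ and let
\[
c=n-2+2\delta,\qquad J=(n-1,\,n-1+\delta),\qquad G(p)=\frac{(1-\delta)^2}{p-c}\quad\text{for }p>c.
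\]
Define $g$ to be zero outside $(0,\delta)$, and
\[
g(x)=\frac{G''(n-1+x)}{n}=\frac{2(1-\delta)^2}{n(1-2\delta+x)^3}\in\left[\frac2n,\frac56\right]\qquad\text{for }0<x<\delta .
\]
For $\eta\ge0$, let $\nu_\eta$ be the law of $1+\eta\xi$ with $\xi$ standard exponential, and set
\begin{equation}\label{binomial}
\sigma_\eta=(g+\nu_\eta)^{*n}=\sum_{j=0}^n\binom nj\,g^{*j}*\nu_\eta^{*(n-j)},\qquad\pi_\eta(p)=\int(t-p)_+\,\sigma_\eta(\mathrm dt).
\end{equation}
For $\eta=0$, the $j$-th term is supported in $[n-j,\,n-j+j\delta]$, which lies in $[0,c]$ if $j\ge2$. So the restriction of $\sigma_0$ to $(c,+\infty)$ consists of a unit atom at $n$ and the density $G''$ on $J$. At the right endpoint of $J$, both $\pi_0$ and $G$ have value $1-\delta$ and slope $-1$. Hence, they agree on $J$. On each of the two components of $(c,+\infty)\setminus J$, the function $\pi_0$ is the positive part of a tangent line of the convex, positive function $G$. Therefore,
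\begin{equation}\label{flat}
(p-c)\,\pi_0(p)\le(1-\delta)^2\quad\text{for all }p>c,\quad\text{with equality on }J.
\end{equation}

\emph{Step 2: the limit $\eta\to0$.} After normalization, $\sigma_0$ and $\sigma_\eta$ are the laws of variables $T_0\le n$ and $T_\eta$ with $T_0\le T_\eta\le T_0+\eta\Gamma$, where $\Gamma$ is a sum of $n$ independent standard exponential variables. For $p\ge0$, we have $0\le p\,[(T_\eta-p)_+-(T_0-p)_+]\le\eta\Gamma(n+\eta\Gamma)$. Taking expectations,
\begin{equation}\label{uniform}
\sup_{p>c}\,p\,|\pi_\eta(p)-\pi_0(p)|=O(\eta).
\end{equation}
Moreover, $\pi_\eta$ is smooth on $J$ and converges to $\pi_0$, with all derivatives, uniformly on compact subsets of $J$. Indeed, on $J$, the function $\pi_\eta''$ is the sum of the terms with $j\ge1$ in \eqref{binomial}. The term $j=n$ vanishes there. Each remaining term is the convolution of a fixed integrable function, smooth on $J$, with a gamma density of scale $\eta$. These densities form an approximate identity, and outside any neighborhood of $0$ they tend to zero uniformly with all derivatives. This gives the convergence of $\pi_\eta''$ and its derivatives, and \eqref{uniform} then gives the convergence of $\pi_\eta$ and $\pi_\eta'$.

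\emph{Step 3: the components.} After an affine change, we may assume that $S\subset J$. Choose smooth functions $\varphi,\chi:\mathbb R\to[0,1]$ with compact support in $J$, such that $\varphi=1$ exactly on $S$ and $\chi=1$ on the support of $\varphi$. This is possible since every closed set is the zero set of a non-negative smooth function. With $D$ denoting differentiation, and for $\lambda,\eta>0$, put
\[
\omega(p)=\chi(p)\bigl(\pi_0(p)-\pi_\eta(p)\bigr)+\frac{\lambda\varphi(p)}{p-c},\qquad\tilde g(x)=\frac1n\bigl[(1+\eta D)^{n-1}\omega''\bigr](n-1+x),
\]
where $\omega=0$ outside $J$. The function $\tilde g$ is smooth, with compact support in $(0,\delta)$. By Step 2, we can fix $\lambda>0$ such that $g_1:=g+\tilde g$ takes values in $[0,9/10]$ for all sufficiently small $\eta\in(0,1/10]$.

Let the common law of the components be proportional to $g_1+\nu_\eta$. This law has a density. On $(0,\delta)$, its hazard rate is at most $9/10$ and its MRD function is at most $1+\eta\le11/10$. On $(\delta,1)$, its hazard rate is zero. On $(1,+\infty)$, the product of the hazard rate and the MRD function is $1$. By Lemma~\ref{lem:basic}-(ii), the components are DMRD.

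\emph{Step 4: the optimal prices.} For smooth $\psi$ with compact support, integration by parts gives $[(1+\eta D)\psi]*\nu_\eta=\psi(\cdot-1)$. Hence, $\tilde g*\nu_\eta^{*i}$ is supported in $[i,i+\delta]$ for $0\le i\le n-1$, and $n\,\tilde g*\nu_\eta^{*(n-1)}=\omega''$. Now replace $g$ by $g_1$ in \eqref{binomial}. The term $j=1$ changes by $\omega''$. For $j\ge2$, the difference $g_1^{*j}-g^{*j}$ is the convolution of $\tilde g$ with a function supported in $[0,(j-1)\delta]$. So the $j$-th term changes only within $[n-j,\,n-j+j\delta]\subset[0,c]$. Since $\int(t-p)_+\omega''(t)\dd t=\omega(p)$, the profit $R_c(p)$ for $p>c$ is a fixed positive multiple of
\[
(p-c)\bigl(\pi_\eta(p)+\omega(p)\bigr)=(p-c)\bigl(\chi(p)\pi_0(p)+(1-\chi(p))\pi_\eta(p)\bigr)+\lambda\varphi(p).
\]
By \eqref{flat}, this equals $(1-\delta)^2+\lambda\varphi(p)$ on the support of $\varphi$. By \eqref{flat} and \eqref{uniform}, it is at most $(1-\delta)^2+O(\eta)$ elsewhere. Also, $R_c(p)\le0$ for $p\le c$. For small $\eta$, the set of maximizers is therefore exactly $S$. Finally, $n/(1+\delta)\le\mu\le n(1+\eta)$. So by taking $\delta$ and $\eta$ small, we obtain $c<\mu$ and make $c/\mu$ as close to $1-2/n$ as desired.
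\end{proof}

\section{Sums with a DGMRD Component}\label{sec:dgmrd}
For a single component, \cite{LM} need only the strict DGMRD property and a finite second moment. We show that Theorem~\ref{thm:main}-(ii) does not extend to this class, however well behaved the other components are. In the next statement, $Y$ may for instance be uniform or exponential.

\begin{theorem}\label{thm:dgmrd}
Let $Y$ be any demand with $\ex Y^2<+\infty$. There is a demand $X$, independent of $Y$, which is IGFR and strictly DGMRD and has all moments finite, such that the revenue $p\,\ex(X+Y-p)_+$ has at least two maximizers.
\end{theorem}
\begin{proof}
For $1<\beta\le2$ and $\theta\ge0$, let $X_{\beta,\theta}\ge1$ be independent of $Y$, with tail $\F_{\beta,\theta}(x)=x^{-\beta}e^{-\theta(x-1)}$ for $x\ge1$. Its generalized failure rate on $[1,+\infty)$ is $\beta+\theta x$, so it is IGFR. Its generalized MRD function, i.e., its MRD at $x$ divided by $x$, equals $\ex X_{\beta,\theta}/x-1$ for $0<x\le1$ and $\int_1^\infty t^{-\beta}e^{-\theta x(t-1)}\dd t$ for $x\ge1$. Hence, for $\theta>0$, it is strictly DGMRD, and all its moments are finite.

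The revenue $R_{\beta,\theta}(p)=p\,\ex(X_{\beta,\theta}+Y-p)_+$ is non-increasing in $\beta$ and in $\theta$. For two pairs of parameters, let $\Delta=|\F_{\beta,\theta}-\F_{\beta',\theta'}|$. Then
\[
|R_{\beta,\theta}(p)-R_{\beta',\theta'}(p)|\le p\,\ex\int_{p-Y}^\infty\Delta(x)\dd x\le\int_1^\infty\min\{p,\,x+\ex Y\}\,\Delta(x)\dd x .
\]
So the revenue depends continuously on $(\beta,\theta)$ for each fixed $p$, and uniformly in $p$ at parameters with $\theta>0$.

Consider first $(\beta,\theta)=(2,0)$. Here $R_{2,0}(1)=1+\ex Y$, and $\ex Y>0$. For $0<\lambda<1$ and $p\ge1/\lambda$,
\[
R_{2,0}(p)\le p\,\ex(X_{2,0}-\lambda p)_++p\,\ex\bigl(Y-(1-\lambda)p\bigr)_+=\frac1\lambda+o(1)\qquad\text{as }p\to+\infty,
\]
because $\ex Y^2<+\infty$. Put $b=1+\ex Y/2$. We may thus fix $p_1>1$ with $\sup_{p\ge p_1}R_{2,0}(p)<b$. Next, fix $\theta_0>0$ with $R_{2,\theta_0}(1)>b$. Finally, fix $\beta<2$ so close to $2$ that $\sup_{p\ge p_1}R_{\beta,\theta_0}(p)<b$ and $R_{\beta,0}(p_1)<b$. By monotonicity in the parameters,
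\begin{equation}\label{valley}
R_{\beta,\theta}(p_1)<b<R_{\beta,\theta}(1)\qquad\text{for all }0<\theta\le\theta_0 .
\end{equation}

Let $\Lambda_1(\theta)$ and $\Lambda_2(\theta)$ be the maxima of $R_{\beta,\theta}$ over $[0,p_1]$ and $[p_1,+\infty)$, respectively. For $\theta>0$, both are attained, since a finite second moment forces the revenue to vanish at infinity. Both are continuous in $\theta>0$, and $\Lambda_2(\theta_0)<b<\Lambda_1(\theta_0)$. As $\theta\to0$, $\Lambda_1(\theta)$ stays below $p_1\ex(X_{\beta,0}+Y)$. In contrast, $\Lambda_2(\theta)\to+\infty$, because $R_{\beta,0}(p)\ge p^{2-\beta}/(\beta-1)$ for $p\ge1$. Hence, $\Lambda_1(\theta)=\Lambda_2(\theta)$ for some $\theta\in(0,\theta_0)$. By \eqref{valley}, $p_1$ is not optimal, so there is an optimal price on each side of $p_1$.
\end{proof}

\section{Discussion: Summary, Limitations \& Open Questions}
In this paper, we determined how far the uniqueness results for linear stochastic demand extend to sums of independent demands. A sum of DMRD demands need not be DGMRD, so the criterion of \cite{LM} does not apply to it. Nevertheless, its elasticity increases up to the level $1$ and never returns to it, which is all that a seller with zero cost needs. Our examples show that this guarantee fails at every higher level of elasticity, for every Cournot oligopoly, for three components with a suitable cost, and for a single DGMRD component.

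Our analysis has two limitations. First, it relies on independence and on the additive form \eqref{sum}. Serving separate buyers at a common price gives the demand $\sum_i(X_i-p)_+$ instead, which corresponds to a mixture of distributions and is not covered here. Second, Theorem~\ref{thm:sharp} shows that \eqref{main} admits no smaller constant factor, but we do not claim that \eqref{main} is optimal for every vector of means.

The latter point bears on a question that we leave open. For three DMRD components, the optimal price is unique at $c=0$, while our examples of multiplicity have $c$ close to $\mu/3$. We do not know whether there is a constant $\gamma>0$ such that the optimal price is unique for all sums of independent DMRD demands and all costs $0\le c<\gamma\mu$. By Theorem~\ref{thm:cost}, any such constant is at most $1/3$.

\end{document}
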